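\documentclass{amsart}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}

\title[Optimal Iteration Bounds for Feature Selection]{Nearly Optimal Iteration Bounds for Feature Selection with Multivariate Performance Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mao and Tsang select features for multivariate performance measures by means of a sparse regularizer with budget $B$. Their main theorem states that a cutting plane algorithm needs $O(\kappa)$ iterations, where $\kappa=R^2C/\epsilon$. We show that this bound fails even for the Hamming loss. The standard valid bound, from mirror descent, is $\tO(\kappa^2)$. We then determine, up to logarithmic factors in high dimension, how many most violated constraints are needed to match the objective value of the best classifier with $s$ features. The answer is $\min\{\kappa^2,\sqrt{s}\,\kappa\}$ for $s\ge B$ and $\min\{\kappa,\sqrt{s\kappa}\}$ for $s\le B/2$, and one formula covers the transition. The upper bounds hold for every loss and need no condition on correlations between features. The lower bounds hold for randomized algorithms. The fastest general algorithm is efficient only in oracle calls, and we give two variants that use polynomially many convex programs.
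\end{abstract}

\maketitle

\section{Introduction}

In text classification and image retrieval, a classifier is often judged by a measure such as the $F_1$-score, which depends on all predictions jointly. Structural SVMs handle such measures through an exponential family of constraints \cite{J05,JFY}. Each iteration of training searches this family for the most violated constraint, so the number of searches is the usual measure of convergence. Let $C$ be the tradeoff parameter, $R$ the radius of the constraint vectors, $\epsilon$ the precision, and $\kappa=R^2C/\epsilon$. With the Euclidean regularizer, cutting plane methods need $O(\kappa)$ iterations \cite{JFY,Teo}, and this is tight for them \cite{ZSV}.

Such data have a large number $m$ of features, many of them uninformative. Mao and Tsang \cite{MT} therefore introduced a regularizer with a feature budget $B$, which leads to a squared group norm over $T$ groups of features. Their Theorem~1 states that the cutting plane algorithm for this problem stops within
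\begin{equation}\label{eq:claim}
\lceil\log_2(\Delta_{\max}/(4R^2C))\rceil+\lceil16\kappa\rceil
\end{equation}
iterations, where $\Delta_{\max}$ is the largest loss. However, the regularizer is not strongly convex, and we will see that (\ref{eq:claim}) is incorrect.

Valid bounds come from two directions. The first is classical convex optimization \cite{NY}. Mirror descent needs $O(\kappa^2\log m)$ iterations on the budgeted problem, and the center of gravity method needs $O(m\log\kappa)$. Neither bound improves when a good classifier uses few features. The second is recent work on convex feasible sets that are small relative to the norm in which the loss is Lipschitz \cite{BGMM,MG,Log}. It gives the rate $\tO(1/\epsilon)$ on an $l_1$ ball when the subgradients are bounded in Euclidean norm. In our problem that norm can be as large as $R\sqrt{m/B}$. Moreover, for $s\ge B$ the convex hull of the $s$-sparse unit vectors is the entire unit ball of the regularizer, so sparsity does not supply a smaller convex set.

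In this paper we count the iterations needed to come within the precision $\epsilon$ of every classifier with at most $s$ features. This is ordinary optimality if $s=m$ or if some minimizer is $s$-sparse. For $s\le B$ the benchmark is the optimum of the $l_0$-constrained SVM with $s$ features. Put
\begin{equation}\label{eq:nu}
\gamma=\max\{1-s/B,\ 1/\kappa\},\qquad \nu=\kappa/\gamma .
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We prove that $\tO(\min\{\nu,\sqrt{s\nu}\})$ iterations suffice (Theorems~\ref{thm:cp} and~\ref{thm:main}). There are two main regimes.
\begin{enumerate}
\item For every $s$, and also for an arbitrary family of groups as in (\ref{eq:claim}), $\tO(\sqrt s\,\kappa)$ iterations suffice. This improves on $\kappa^2$ when $s\ll\kappa^2$.
\item For $s\le B/2$, $\tO(\sqrt{s\kappa})$ iterations suffice. The dependence on the precision is then $1/\sqrt\epsilon$, compared with $1/\epsilon$ in (\ref{eq:claim}).
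\end{enumerate}
\item We prove a lower bound that matches $\min\{\nu,\sqrt{s\nu}\}$ up to a logarithm, for all $s$ and $B$, when $m$ is large (Theorem~\ref{thm:lower}).
\item The bound $\tO(\nu)$ needs one convex program per iteration. The bound $\tO(\sqrt{s\nu})$ needs only polynomially many convex programs if the Euclidean radius of the constraint vectors is comparable to $R$ (Theorem~\ref{thm:steiner}). Without that condition, our algorithm for it is not computationally efficient.
\end{itemize}

Section~\ref{sec:setup} states the problem and the counterexample to (\ref{eq:claim}). Section~\ref{sec:reg} modifies the regularizer, and Section~\ref{sec:alg} presents the main algorithm. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:rel} discusses related methods. Two longer proofs are in the appendices.

Throughout, $\|u\|_0$ counts nonzero entries, $u$ is $s$-sparse if $\|u\|_0\le s$, $x_+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The symbol $\tO$ hides powers of $\ln(2m\kappa)$, and of $\ln(2T)$ for arbitrary groups. Subproblems that do not involve the oracle are assumed to be solved exactly.

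\section{Sparse SVM for Multivariate Performance Measures}\label{sec:setup}

Let $x_1,\dots,x_n\in\R^m$ have labels $\bar y\in\overline{\mathcal Y}\subseteq\{-1,1\}^n$, and let $\Delta\ge0$ be a loss with $\Delta(\bar y,\bar y)=0$. The empirical risk is
\[
\ell(w)=\max_{\bar y'\in\overline{\mathcal Y}}\{\Delta(\bar y,\bar y')-\ip{w}{a_{\bar y'}}\},\qquad
a_{\bar y'}=\frac1n\sum_{i=1}^n(y_i-y_i')x_i .
\]
An \emph{iteration} is one call to an oracle which, given $w$, returns an affine function attaining this maximum. We call that function a \emph{cut}.

Let the groups $G_1,\dots,G_T$ cover $[m]$; features in no group are deleted. They define the dual pair of norms
\[
\|w\|=\min\Big\{\sum_t\|w_t\|_2:\ \sum_tw_t=w,\ \operatorname{supp}w_t\subseteq G_t\Big\},\qquad
\|a\|_*=\max_t\|a_{G_t}\|_2 .
\]
The problem in Theorem~1 of \cite{MT} is
\begin{equation}\label{eq:prob}
\min_w\ \mathcal J(w)=\tfrac12\|w\|^2+C\ell(w),\qquad \text{where }\|a_{\bar y'}\|_*\le R\ \text{ for all }\bar y' .
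\end{equation}
The full model of \cite{MT} has all subsets of size $B$ as its groups. We call it the \emph{budgeted problem}. Its norm is the $B$-support norm \cite{AFS,MPS}, given by
\begin{equation}\label{eq:var}
\|w\|^2=\min_{d\in\mathcal D_B}\sum_j\frac{w_j^2}{d_j},\qquad
\mathcal D_B=\Big\{d\in[0,1]^m:\sum_jd_j\le B\Big\},
\end{equation}
with $0/0=0$. It satisfies $\max\{\|w\|_2,\|w\|_1/\sqrt B\}\le\|w\|\le\|w\|_1$, and it equals $\|w\|_2$ on $B$-sparse vectors.

For $1\le s\le m$, we call $\hat w$ \emph{$(s,\epsilon)$-optimal} if
\[
\mathcal J(\hat w)\le\min_{\|u\|_0\le s}\mathcal J(u)+C\epsilon .
\]
The factor $C$ follows the convention of \cite{JFY}, from which (\ref{eq:claim}) is adapted. The output $\hat w$ is not required to be $s$-sparse. We assume that $R$ is known and that $\kappa\ge1$.

In the upper bounds we replace $w$ by $CRw$ and divide by $C^2R^2$. The objective becomes $F(w)=\frac12\|w\|^2+f(w)$, all cuts of $f$ are $1$-Lipschitz in $\|\cdot\|$, and the permitted error is $1/\kappa$. If $t=\|u\|>1$, then $F(u)-F(u/t)\ge\frac12(t^2-1)-(t-1)\ge0$. Hence it suffices to compete with the $s$-sparse vectors in the unit ball.

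Algorithm~1 of \cite{MT}, started at $w^0=0$, takes $w^K$ to be a minimizer of (\ref{eq:prob}) with $\ell$ replaced by the maximum of zero and the first $K$ cuts. The following example shows that it can need order $m$ iterations at constant $\kappa$.

\begin{proposition}\label{prop:counter}
For every $n$ there is an instance with the Hamming loss, $m=T=n$, $B=C=1$ and $R\le2$, on which $\mathcal J(w^K)>\min\mathcal J+1/4$ for all $K\le n/2$.
\end{proposition}
\begin{proof}
Choose distinct $c_j\in[0.9,1]$ and put $x_j=y_jnc_je_j$, where $e_j$ is a coordinate vector. Allow all labelings, and let $\Delta$ be $2/n$ times the number of errors. Then $R\le2$ and
\[
\mathcal J(w)=\tfrac12\|w\|_1^2+2\sum_j(1/n-c_jw_j)_+ .
\]
The point $w_j=1/(nc_j)$ has value below $0.62$. Every point with at most $n/2$ nonzero entries has value at least $1$.

Let $U$ be the set of coordinates that vanish in all of $w^0,\dots,w^{K-1}$. Each of the first $K$ most violated labelings flips every $j\in U$. So the cuts depend on these coordinates only through $\sum_{j\in U}c_jw_j$. For a given value of this sum, $\sum_{j\in U}|w_j|$ is minimized only by using the single coordinate with the largest $c_j$. Thus each iteration introduces at most one coordinate, and $\|w^K\|_0\le K$.
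\end{proof}

For $\epsilon=1/4$, the bound (\ref{eq:claim}) on this instance is at most $256+O(\log n)$, whether or not $\Delta_{\max}$ includes the factor $1/n$. The argument in \cite{MT} finds an ascent step for one of $T$ dual quadratics. The dual objective is their minimum, which need not increase along that step.

\section{A Strongly Convex Sparse Regularizer}\label{sec:reg}

We first restore strong convexity in the budgeted problem, at almost no cost on $s$-sparse vectors. With $\gamma$ from (\ref{eq:nu}), set
\[
\beta=\frac{B}{1+\gamma/2},\qquad \theta=\frac{\gamma}{3\ln(2m/B)},\qquad p=\frac1{1-\theta},\qquad \mu=\frac{p-1}{p+1}.
\]
Then $\theta<1/2$, $1<p<2$ and $\mu\ge\theta/2$. Define the convex function
\[
\omega(w)=\min_{d\in\mathcal E}\frac12\sum_j\frac{w_j^2}{d_j},\qquad
\mathcal E=\Big\{d\in[0,1]^m:\sum_jd_j^p\le\beta\Big\}.
\]

\begin{lemma}\label{lem:omega}
We have $\frac12\|w\|^2\le\omega(w)\le\frac12(1+\gamma/2)\|w\|^2$. Every $s$-sparse $u$ in the unit ball satisfies $\omega(u)\le\frac12\|u\|^2+\frac1{4\kappa}$. Moreover, for all $w,w'$,
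\begin{equation}\label{eq:sc}
\omega\Big(\frac{w+w'}2\Big)\le\frac{\omega(w)+\omega(w')}2-\frac\mu8\|w-w'\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $d\in\mathcal E$, H\"older's inequality gives $\sum_jd_j\le\beta(m/\beta)^\theta\le\beta e^{\gamma/3}\le B$. Hence $(\beta/B)\mathcal D_B\subseteq\mathcal E\subseteq\mathcal D_B$. This proves the first claim, and also the second when $\gamma=1/\kappa$. If $\gamma=1-s/B$, then $s\le\beta$. The indicator of the support of $u$ then lies in $\mathcal E$, so $\omega(u)=\frac12\|u\|^2$.

For (\ref{eq:sc}), let $d,d'\ge0$ be scalars and put $M=((d^p+d'^p)/2)^{1/p}$. We claim that for all real $x,x'$,
\begin{equation}\label{eq:two}
\tfrac12\big[(\sqrt d\,x+\sqrt{d'}x')^2+\mu(\sqrt d\,x-\sqrt{d'}x')^2\big]\le M(x^2+x'^2).
\end{equation}
By homogeneity we may take $d=1+t$ and $d'=1-t$ with $|t|\le1$. The quadratic form on the left has characteristic polynomial $\chi(z)=(z-1)(z-\mu)-\mu t^2$, which increases on $[1,\infty)$. The two-point inequality \cite{Bon} states that $M^2\ge1+(p-1)t^2$ for $1\le p\le2$. Therefore
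\[
(M-1)(M-\mu)=(M^2-1)\frac{M-\mu}{M+1}\ge(p-1)t^2\,\frac{1-\mu}2=\mu t^2 .
\]
So $\chi(M)\ge0$ and both eigenvalues are at most $M$, which is (\ref{eq:two}).

Now let $d,d'\in\mathcal E$ attain $\omega(w)$ and $\omega(w')$. Their coordinatewise means $M_j$ form a point of $\mathcal E$. Apply (\ref{eq:two}) with $x=w_j/\sqrt{d_j}$ and $x'=w_j'/\sqrt{d_j'}$, divide by $4M_j$, and sum over the $j$ with $M_j>0$. The result is
$\omega(\frac{w+w'}2)+\mu\,\omega(\frac{w-w'}2)\le\frac12(\omega(w)+\omega(w'))$, which implies (\ref{eq:sc}).
\end{proof}

We run the cutting plane algorithm with this regularizer. Let $w^0=0$, let $f_K$ be the maximum of the cuts at $w^0,\dots,w^{K-1}$, and let $w^K$ minimize $\omega+f_K$. This is a convex program in $(w,d)$ and one slack variable.

\begin{theorem}\label{thm:cp}
For the budgeted problem and $K=\lceil512\,\nu\ln(2m/B)\rceil$, the point among $w^0,\dots,w^K$ with the least value of $\omega+f$ is $(s,\epsilon)$-optimal.
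\end{theorem}
\begin{proof}
For $k\ge1$, put $l_k=(\omega+f_k)(w^k)$ and $e_k=(f-f_k)(w^k)$. Since $\frac12\|w^k\|^2\le f_k(0)-f_k(w^k)\le\|w^k\|$, we have $\|w^k\|\le2$. As $f_k(0)=f(0)$, it follows that $e_k\le4$.

By (\ref{eq:sc}) and minimality, $(\omega+f_k)(w)\ge l_k+\frac\mu4\|w-w^k\|^2$. The function $f_{k+1}-f_k$ is nonnegative, $2$-Lipschitz, and equal to $e_k$ at $w^k$. Splitting at $t=e_k/4$ gives
\[
l_{k+1}-l_k\ge\min_{t\ge0}\{\mu t^2/4+(e_k-2t)_+\}\ge\min\{e_k/2,\ \mu e_k^2/64\}=\mu e_k^2/64 .
\]
The gap $h_k=\min_{i\le k}(\omega+f)(w^i)-l_k$ lies in $[0,e_k]$, so $h_{k+1}\le h_k-\mu h_k^2/64$. Thus $1/h_k$ grows by at least $\mu/64$ in each step, and $h_K\le64/(\mu K)\le3/(4\kappa)$. Finally $F\le\omega+f$, and Lemma~\ref{lem:omega} gives $l_K\le F(u)+1/(4\kappa)$ for every $s$-sparse $u$ in the unit ball.
\end{proof}

\section{Two-Layer Elimination Algorithm}\label{sec:alg}

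We now replace $\nu$ by $\sqrt{s\nu}$. The algorithm maintains a finite set of sparse candidates. Its inner layer discards candidates that cannot be much better than the best query so far. Its outer layer shrinks the diameter of the candidate set.

\subsection{Candidate Elimination}

Let $L=\ln(2eT)$ for arbitrary groups, and $L=\ln(2em)$ for the budgeted problem. Suppose that we query the uniform average of $e^H$ candidates and obtain a cut of depth $\eta$. Such a cut may remove only a fraction of order $\eta$ of them, which leads to the bound $O(H/\eta)$. A suitably weighted average reduces $H$ to $\sqrt H$.

\begin{proposition}\label{prop:elim}
Let $W\subset\R^m$ be finite, with diameter at most $1$ in $\|\cdot\|$. Let $H\ge\max\{1,\ln|W|\}$ and $0<\eta\le1$. One can assign to each nonempty $S\subseteq W$ a point $x(S)\in\operatorname{conv}S$ with the following property. Starting from $S=W$, any sequence of updates
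\[
S\leftarrow\{u\in S:\ip{g}{u-x(S)}\le-\eta\},\qquad\|g\|_*\le1,
\]
where $g$ may change arbitrarily, empties $S$ within $1+1540\,\eta^{-1}\sqrt{HL\ln(3000H/\eta)}$ steps.
\end{proposition}

The construction and its proof are in Appendix~\ref{app:elim}. Write $\hat F$ for the least value of $F$ at a query so far, and $\check F$ for $\frac12\|\cdot\|^2$ plus the maximum of all cuts so far. Then $\check F\le F$.

\begin{algorithm}[ht]
\caption{Eliminate$(W,D,\delta)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Input: a finite subset $W$ of the unit ball with diameter at most $D$, and $0<\delta\le2D$
\STATE $S=W$
\WHILE{$S\ne\emptyset$}
\STATE Query $x=D\,x(S/D)$, using Proposition~\ref{prop:elim} for $W/D$ with $\eta=\delta/(2D)$
\STATE Let $g$ be the slope of the new cut plus a subgradient of $\frac12\|\cdot\|^2$ at $x$
\STATE $S=\{u\in S:\ip{g}{u-x}\le-\delta\}$
\ENDWHILE
\end{algorithmic}
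\end{algorithm}

In Algorithm~\ref{alg:inner} we have $\|g\|_*\le2$, so Proposition~\ref{prop:elim} applied to $g/2$ bounds the number of iterations. A candidate $u$ removed at the query $x$ satisfies $\check F(u)\ge F(x)+\ip g{u-x}>F(x)-\delta$. On termination, therefore,
\begin{equation}\label{eq:post}
\check F(u)>\hat F-\delta\qquad\text{for all }u\in W.
\end{equation}

\subsection{Candidate Localization}

Although the regularizer (\ref{eq:var}) is not strongly convex, it curves between any two vectors that use less than the full budget.

\begin{lemma}\label{lem:mid}
In the budgeted problem with $\gamma=1-s/B$, all $s$-sparse $u,u'$ satisfy
\[
\check F\Big(\frac{u+u'}2\Big)\le\frac{\check F(u)+\check F(u')}2-\frac\gamma{16}\|u-u'\|^2 .
\]
\end{lemma}
\begin{proof}
Put $d_j=1$ on the intersection of the two supports, $d_j=1/(2-\gamma)$ on their symmetric difference, and $d_j=0$ elsewhere. Then $\sum_jd_j\le2s/(2-\gamma)\le B$. Evaluating (\ref{eq:var}) coordinate by coordinate gives
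\[
\|(u+u')/2\|^2\le\tfrac12\|u\|_2^2+\tfrac12\|u'\|_2^2-\tfrac\gamma4\|u-u'\|_2^2 .
\]
The choice $d_j=1/2$ on the support of $u-u'$ gives $\|u-u'\|^2\le2\|u-u'\|_2^2$. Since $\|\cdot\|=\|\cdot\|_2$ at $u$ and $u'$, and the maximum of the cuts is convex, the lemma follows.
\end{proof}

Hence, once all midpoints have been eliminated, any two candidates with $\check F\le\hat F$ are close to each other.

\subsection{The Complete Algorithm}

For each support of size $s$, take a $\frac1{4\kappa}$-net, in $\|\cdot\|$, of the part of the unit ball with that support. By the volume bound, $(1+8\kappa)^s$ points suffice. The union $V_0$ of these nets has at most $(9m\kappa)^s$ points.

\begin{algorithm}[ht]
\caption{Two-Layer Elimination}\label{alg:outer}
\begin{algorithmic}[1]
\IF{the groups are arbitrary or $\gamma=1/\kappa$}
\STATE Eliminate$(V_0,2,1/(2\kappa))$
\ELSE
\FOR{$i=0,1,\dots$}
\STATE $D_i=2^{1-i}$, $\delta_i=\gamma D_i^2/64$
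\STATE Eliminate$(\{(u+u')/2:u,u'\in V_i\},D_i,\delta_i)$
\STATE $V_{i+1}=\{u\in V_i:\check F(u)\le\hat F\}$
\STATE Leave the loop if $\delta_i\le1/(2\kappa)$ or $V_{i+1}=\emptyset$
\ENDFOR
\ENDIF
\STATE Return the query with the least value of $F$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every training sample, every loss and every $s\in[m]$, Algorithm~\ref{alg:outer} returns an $(s,\epsilon)$-optimal point. The number of iterations is
\[
O\big(\kappa\sqrt{s\ln(2T)}\,\ln(2m\kappa)\big)
\]
for arbitrary groups, and
\[
O\big(\sqrt{s\nu\ln(2m)}\,\ln(2m\kappa)\big)
\]
for the budgeted problem.
\end{theorem}
\begin{proof}
The function $F$ is $2$-Lipschitz on the unit ball. So for correctness it suffices to show that $\hat F\le F(u)+1/(2\kappa)$ for all $u\in V_0$. In every call to Algorithm~\ref{alg:inner} we may take $H=2s\ln(9m\kappa)$.

In the first branch, correctness follows from (\ref{eq:post}). Proposition~\ref{prop:elim} with $\eta=1/(8\kappa)$ gives the count, because $\sqrt\nu=\kappa$ when $\gamma=1/\kappa$.

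In the second branch, we show by induction that $V_i$ has diameter at most $D_i$. This is clear for $i=0$. If it holds for $i$, the set of midpoints also has diameter at most $D_i$, so the call is valid. For $u,u'\in V_{i+1}$, inequality (\ref{eq:post}) and Lemma~\ref{lem:mid} give
\[
\hat F-\delta_i<\check F((u+u')/2)\le\hat F-\gamma\|u-u'\|^2/16 .
\]
Hence $\|u-u'\|<D_i/2$, as required.

A candidate dropped when $V_{i+1}$ is formed has $F(u)>\hat F$. A candidate that is never dropped belongs to the last set of midpoints, so (\ref{eq:post}) applies to it with $\delta_i\le1/(2\kappa)$. This proves correctness.

Phase $i$ has $1/\eta_i=128/(\gamma D_i)$. If the last phase is $i=0$, then $1/\eta_i=64/\gamma\le64\sqrt\nu$. Otherwise the last phase has $\delta_i>1/(8\kappa)$, which again gives $1/\eta_i\le64\sqrt\nu$. These numbers double from phase to phase, so their sum is at most $128\sqrt\nu$. Summing the bounds of Proposition~\ref{prop:elim} finishes the proof.
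\end{proof}

\textbf{Remark 1:} The bound $\tO(\sqrt s\,\kappa)$ does not require $s$ in advance. Run the first branch with sparsity $1,2,4,\dots,m$ and keep the best query. For every $s$, this point is $(s,\epsilon)$-optimal after $\tO(\sqrt s\,\kappa)$ iterations in total.

\textbf{Remark 2:} The points $x(S)$ are defined by minimizing over partitions of exponentially large sets. Theorem~\ref{thm:main} therefore bounds oracle calls and gives no useful bound on running time.

\subsection{Finding Query Points by Convex Programming}

Suppose that we also know $R_2\in[R,\sqrt mR]$ with $\|a_{\bar y'}\|_2\le R_2$ for all $\bar y'$. The inner layer can then use Steiner points, as in \cite{MG}. The Steiner point of a nonempty compact convex set $Q$ is $\operatorname{st}(Q)=\E\arg\max_{w\in Q}\ip Zw$, where $Z$ is standard Gaussian. We use the following consequence of \cite{BKLLS}; see \cite[Fact~7]{MG}. If $Q_0\supseteq\dots\supseteq Q_N$ are such sets inside an $l_1$ ball of radius $\varrho$, then
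\begin{equation}\label{eq:move}
\sum_{t<N}\|\operatorname{st}(Q_{t+1})-\operatorname{st}(Q_t)\|_2=O(\varrho\ln(2mN)).
\end{equation}

\begin{theorem}\label{thm:steiner}
For the budgeted problem, a randomized algorithm finds an $(s,\epsilon)$-optimal point with probability at least $0.9$ in $\tO((R_2/R)\sqrt{s\nu})$ iterations. Each iteration solves a collection of convex programs whose number and size are polynomial in $m$ and $\kappa$.
\end{theorem}
\begin{proof}
Put $\Gamma=R_2/R$. In this proof, form $\hat F$ and $\check F$ with $\omega$ in place of $\frac12\|\cdot\|^2$, and begin by querying $0$. Let $U$ be the shrinking set of $s$-sparse $u$ in the unit ball with $(\omega+f)(u)\le\hat F$.

A phase starts with an $s$-sparse center $c$ and a radius $D$ such that $\|u-c\|_2\le D$ on $U$. Initially $c=0$ and $D=1$. Set
\[
\varrho=\sqrt{2s}\,D,\qquad\delta=\mu D^2/128,\qquad Q=\{w:\|w\|\le1,\ \|w-c\|_1\le\varrho\}\supseteq U .
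\]
While the current set $Q_t=\{w\in Q:\check F(w)\le\hat F-\delta\}$ is nonempty, query a point $z_t\in Q_t$ with $\|z_t-\operatorname{st}(Q_t)\|_2\le\delta/(4\Gamma)$. The sets $Q_t$ are nested. Since $z_{t+1}\in Q_{t+1}$, the cut at $z_t$ gives
\[
\delta\le\Gamma\|z_{t+1}-z_t\|_2+\omega(z_t)-\omega(z_{t+1}).
\]
The function $\sqrt{2\omega}$ is a norm bounded by $\sqrt{3/2}\,\|\cdot\|$, so $\omega$ varies by at most $3\varrho$ on $Q$. Summing over $t<N$ and using (\ref{eq:move}) yields $N\delta/2=O(\Gamma\varrho\ln(2mN))$. Thus the phase has $\tO(\Gamma\sqrt s/(\mu D))$ iterations.

At its end, $\check F>\hat F-\delta$ on $Q$. Let $Q'=\{w\in Q:\check F(w)\le\hat F\}$, which contains $U$. If $\delta\le3/(4\kappa)$ or $Q'=\emptyset$, then the best query is $(s,\epsilon)$-optimal by Lemma~\ref{lem:omega}, and we stop. Otherwise, (\ref{eq:sc}) shows that $Q'$ has diameter at most $\sqrt{8\delta/\mu}=D/4$. Pick $z\in Q'$ and let $c'$ keep its $s$ entries of largest magnitude. Then $\|u-c'\|_2\le2\|u-z\|_2\le D/2$ on $U$, so the next phase can start from $(c',D/2)$.

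In the last phase, either $D=1$ or $\mu D^2=\Omega(1/\kappa)$. In both cases $1/(\mu D)=\tO(\sqrt\nu)$, and the geometric sum gives the stated count.

To produce $z_t$, average $M$ independent samples of $\arg\max_{w\in Q_t}\ip Zw$. The average lies in $Q_t$ and has mean squared error at most $\varrho^2/M$. By Markov's inequality and a union bound over the stated number of iterations, a polynomial $M$ meets all the tolerances with probability $0.9$. We halt if that number is exceeded.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Consider any algorithm that knows $m,B,s,C,R,\epsilon$ and learns about $\ell$ only through cuts. It may be randomized, query arbitrary points and use unlimited computation.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $N_*=\min\{\nu,\sqrt{s\nu}\}$ and $m\ge30B+N_*$. Suppose that an algorithm uses at most $N$ iterations and, on every instance of the budgeted problem, returns an $(s,\epsilon)$-optimal point with probability at least $1/2$. Then $N\ge cN_*$ if $s\le B$, and $N\ge cN_*/\ln\kappa$ if $s>B$.
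\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Theorems~\ref{thm:cp} and~\ref{thm:main}, it shows that the complexity is $N_*$ up to logarithmic factors. The case $s=m$ shows that no algorithm in this model achieves $O(\kappa)$ in general. The hard instances use a general set $\overline{\mathcal Y}$, as allowed in \cite{MT}. We do not claim the lower bound for a particular measure such as $F_1$.

\section{Relations to Existing Methods}\label{sec:rel}

\subsection{Connections to Nondual Optimization}

The closest work is that of Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM}. They bound oracle complexity over a convex set by its sequential fat-shattering dimension \cite{RST}, using a minimax argument and chaining. Proposition~\ref{prop:elim} rests on the same principle. It treats a finite nonconvex set through an explicit potential, using that dimension at coarse scales and the cardinality at fine scales. This is what allows a gain when the convex hull is the whole ball.

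The Steiner point method is due to Mart\'inez-Rubio and Guzm\'an \cite{MG} and Loginov et al.\ \cite{Log}. Theorem~\ref{thm:steiner} adds the regularizer $\omega$ and sparse recentering, which turn their rate $1/\epsilon$ into $1/\sqrt\epsilon$ for $s\le B/2$. Restarting on shrinking $l_1$ balls is familiar from sparse stochastic optimization \cite{ANW}.

\subsection{Connections to Online Learning}

Appendix~\ref{app:elim} borrows three ideas. The fact that one side of a split has smaller dimension goes back to Littlestone \cite{Lit}. Partitioning into cells on which every split is very uneven is the idea of the stable regularity lemma \cite{MS}. Sums of fat-shattering dimensions over scales appear in realizable regression \cite{DG}.

\subsection{Connections to $l_p$-Norm MKL and Smoothing}

Replacing $l_1$ by a nearby $l_p$ norm to gain strong convexity is standard in multiple kernel learning (MKL) \cite{Kloft,OJC}. Lemma~\ref{lem:omega} shows that strong convexity survives the constraint $d_j\le1$, which keeps the penalty of sparse vectors unchanged. The recursion in Theorem~\ref{thm:cp} is of the kind used in \cite{Teo}. Smoothing attains $O(1/\sqrt\epsilon)$ for the Euclidean regularizer and particular measures \cite{ZSV2}, but it needs more than the most violated constraint.

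\subsection{Connections to Earlier Lower Bounds}

Hard instances built from maxima of linear forms originate in \cite{NY}, which also contains the $1/\epsilon^2$ barrier for $l_1$ geometry. Lower bounds with sparse minimizers were known for stochastic oracles \cite{ABRW}, where the rate remains $1/\epsilon^2$. Theorem~\ref{thm:lower} concerns exact oracles and gives the joint dependence on $s$ and $B$.

\section{Conclusion}

We have determined, up to logarithmic factors, the number of most violated constraints needed in high-dimensional budgeted feature selection. A sparse benchmark lowers the dependence on the precision from $1/\epsilon^2$ to $1/\epsilon$, and a budget of twice its sparsity lowers it to $1/\sqrt\epsilon$. We do not know whether the factor $R_2/R$ in Theorem~\ref{thm:steiner} can be removed in polynomial time.

\appendix

\section{Proof of Proposition~\ref{prop:elim}}\label{app:elim}

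\subsection*{Step 1: a martingale bound}
Let $\xi_1,\dots,\xi_d$ be independent uniform signs. Let $g_t$ depend only on $\xi_1,\dots,\xi_{t-1}$, with $\|g_t\|_*\le1$. We claim that
\begin{equation}\label{eq:type}
\E\Big\|\sum_{t\le d}\xi_tg_t\Big\|_*\le\sqrt{8Ld}.
\end{equation}
A Euclidean martingale that starts at zero and has $d$ increments of norm at most $1$ has final norm at least $x$ with probability at most $2e^{-x^2/(2d)}$ \cite[Theorem~3.5]{Pin}. By a union bound and integration, the largest squared norm among $T$ such martingales has mean at most $2d\ln(2eT)$. This proves (\ref{eq:type}) for arbitrary groups.

For the budgeted problem, split each $g_t$ into its $B$ largest entries in magnitude and the rest. The first part has $l_2$ norm at most $1$, and the second has $l_\infty$ norm at most $B^{-1/2}$. Since $\|a\|_*\le\min\{\|a\|_2,\sqrt B\|a\|_\infty\}$, the left side of (\ref{eq:type}) is at most $\sqrt d+\sqrt{2d\ln(2em)}\le\sqrt{8Ld}$.

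\subsection*{Step 2: ranks}
Call $A^-,A^+\subseteq W$ \emph{$\alpha$-separated} if, for some $a\in\R$ and $\|g\|_*\le1$, we have $\ip gu\le a$ on $A^-$ and $\ip gu\ge a+\alpha$ on $A^+$. The \emph{$\alpha$-rank} of the empty set is $-1$. For nonempty $A$, it is the largest value of $1+\min\{\operatorname{rank}A^-,\operatorname{rank}A^+\}$ over $\alpha$-separated pairs of nonempty subsets of $A$, or $0$ if there is no such pair. This is the sequential fat-shattering dimension. The rank is monotone under inclusion. Of any two $\alpha$-separated subsets of a nonempty $A$, at least one has smaller rank than $A$.

Suppose that $W$ has $\alpha$-rank $d$. Unfolding the definition gives $g_t,a_t$ depending on $\xi_1,\dots,\xi_{t-1}$, and points $u_\xi\in W$, such that $\xi_t(\ip{g_t}{u_\xi}-a_t-\alpha/2)\ge\alpha/2$ for all $t\le d$. Fix $u_0\in W$, sum over $t$ and take expectations. By (\ref{eq:type}),
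\[
d\alpha/2\le\E\Big\langle\sum_t\xi_tg_t,\ u_\xi-u_0\Big\rangle\le\sqrt{8Ld}.
\]
Hence every $\alpha$-rank is at most $32L/\alpha^2$.

\subsection*{Step 3: the potential}
Set
\[
\Lambda=\ln(3000H/\eta),\qquad\alpha_0=\sqrt{L\Lambda/H},\qquad\alpha_j=2^j\alpha_0,\qquad\tau_j=3^j\alpha_0 .
\]
Let $J\ge0$ be the least index with $\alpha_J\ge2$, and let $r_j$ denote the $\alpha_{j-1}$-rank. For nonempty $S\subseteq W$ we define a number $\Phi_j(S)$ and a distribution $P_j^S$ on $S$. All potentials are $-\infty$ on the empty set.

Let $\Phi_0(S)=\tau_0\ln|S|$, and let $P_0^S$ be uniform. For $j\ge1$, let
\[
\Psi_j(A)=\Phi_{j-1}(A)+\tau_j\Lambda r_j(A),\qquad
\Phi_j(S)=\min_{\mathcal P}\ \tau_j\ln\sum_{A\in\mathcal P}e^{\Psi_j(A)/\tau_j},
\]
where $\mathcal P$ ranges over the partitions of $S$. Fix a minimizing partition and call its members \emph{cells}. The weights $q_A=e^{(\Psi_j(A)-\Phi_j(S))/\tau_j}$ of the cells sum to $1$, and we put $P_j^S=\sum_Aq_AP_{j-1}^A$. The point $x(S)$ is the mean of $P_J^S$.

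By induction, $\Phi_j\ge0$ on nonempty sets. Using the one-cell partition at every level gives
\begin{equation}\label{eq:range}
\Phi_J(W)\le\alpha_0H+\Lambda\sum_{j\ge1}\frac{32L\tau_j}{\alpha_{j-1}^2}=\alpha_0H+\frac{384L\Lambda}{\alpha_0}=385\sqrt{HL\Lambda}.
\end{equation}

For $S'\subseteq S$, put $D_A=\Psi_j(A)-\Psi_j(A\cap S')$. The sets $A\cap S'$ partition $S'$, so
\[
\Phi_j(S)-\Phi_j(S')\ge-\tau_j\ln\sum_Aq_Ae^{-D_A/\tau_j}.
\]
By induction, $\Phi_j$ and $\Psi_j$ are therefore monotone under inclusion. Suppose further that $D_A\ge z_A/\lambda-\zeta$ for all cells, where $0\le z_A\le b$ and $\lambda>0$. Take $\zeta$ out of the logarithm, and use $-\ln x\ge1-x$ and $1-e^{-x}\ge x/(1+x)$. This yields
\begin{equation}\label{eq:soft}
\Phi_j(S)-\Phi_j(S')\ge\frac{\sum_Aq_Az_A}{\lambda+b/\tau_j}-\zeta .
\end{equation}

\subsection*{Step 4: subsets of smaller rank have little mass}
We have $\Phi_0(S)-\Phi_0(S')\ge\tau_0P_0^S(S\setminus S')$. Induction using (\ref{eq:soft}), with $z_A=P_{j-1}^A(A\setminus S')$ and $b=1$, gives
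\begin{equation}\label{eq:mass}
\Phi_j(S)-\Phi_j(S')\ge\frac{P_j^S(S\setminus S')}{\sum_{i\le j}1/\tau_i}\ge\frac23\tau_0P_j^S(S\setminus S').
\end{equation}
Let $A$ be a cell at level $j$, let $A^+\subset A$ have $r_j(A^+)<r_j(A)$, and put $z=P_{j-1}^A(A^+)$. Split $A$ into $A^+$ and $A\setminus A^+$. By monotonicity and (\ref{eq:mass}), this multiplies the term $e^{\Psi_j(A)/\tau_j}$ by at most $e^{-\Lambda}+\exp(-\frac23\,3^{-j}z)$. The factor is at least $1$, because the partition was minimizing. Hence $\frac23\,3^{-j}z\le-\ln(1-e^{-\Lambda})\le2e^{-\Lambda}$, that is,
\begin{equation}\label{eq:light}
P_{j-1}^A(A^+)\le3^{j+1}e^{-\Lambda}.
\end{equation}

\subsection*{Step 5: the effect of a cut}
Fix $a\in\R$ and $\|g\|_*\le1$. Let $Y(u)=(\ip gu-a)_+$ and $S^-=\{u\in S:Y(u)=0\}$. Put
\[
\lambda_j=\sum_{i=0}^j(2/3)^i,\qquad\zeta_j=e^{-\Lambda}\sum_{i=1}^j3^{i+1}\alpha_i .
\]
We claim that every nonempty $S$ satisfies
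\begin{equation}\label{eq:drop}
\Phi_j(S)-\Phi_j(S^-)\ge\lambda_j^{-1}\,\E_{P_j^S}\min\{Y,\alpha_j\}-\zeta_j .
\end{equation}
For $j=0$, the left side is at least $\tau_0P_0^S(Y>0)$, and $\tau_0=\alpha_0$.

For $j\ge1$, take a cell $A$ and put $z_A=\E_{P_{j-1}^A}\min\{Y,\alpha_j\}$. The sets $A^-$ and $A^+=\{u\in A:Y(u)\ge\alpha_{j-1}\}$ are $\alpha_{j-1}$-separated, so one of them has smaller rank than $A$. If $A^-$ does, then $D_A\ge\tau_j\Lambda\ge\alpha_j\ge z_A$. If $A^+$ does, then (\ref{eq:light}) gives
\[
z_A\le\E_{P_{j-1}^A}\min\{Y,\alpha_{j-1}\}+3^{j+1}e^{-\Lambda}\alpha_j ,
\]
and we apply the induction hypothesis to $A$. Since $\lambda_{j-1}\ge1$, both cases give $D_A\ge z_A/\lambda_{j-1}-\zeta_j$. Now (\ref{eq:soft}) with $b=\alpha_j$ proves (\ref{eq:drop}).

Finally take $a=\ip g{x(S)}-\eta$, so that $S^-$ is the updated set. On $S$ we have $Y\le2\le\alpha_J$, and $\E_{P_J^S}Y\ge\eta$ by Jensen's inequality. If $J=0$, then $\zeta_J=0$. Otherwise $\alpha_J<4$ and $3^J\le(\alpha_J/\alpha_0)^2\le16H$, so
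\[
\zeta_J\le3.6\cdot3^J\alpha_Je^{-\Lambda}\le231He^{-\Lambda}<\eta/12 .
\]
Since $\lambda_J\le3$, every update lowers $\Phi_J$ by at least $\eta/4$. The proposition follows from (\ref{eq:range}) and the nonnegativity of $\Phi_J$ on nonempty sets. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By scaling we may take $C=R=1$ and $\epsilon=1/\kappa$.

\subsection*{Step 1: hiding a set}
For integers $r\ge1$ and $k\ge20r$, let $S$ be a uniformly random $r$-subset of $[k]$. Put $q=\lfloor r/2\rfloor$ and $k'=k-q$. We will define linear forms $v_1,\dots,v_k$ and a function $f_S$ that depends on $S$ only through a term $\max_{i\notin S}v_i$. It will be a maximum of finitely many forms $\ip g\cdot$ with $\|g\|_*\le1$.

The function $\ell=(1+f_S)_+$ is then an admissible risk. Indeed, give each form $g$ an example with label $1$ and feature vector $-ng/2$. Let $\overline{\mathcal Y}$ consist of $\bar y$ and its single flips, each with loss $1$. Writing $F_S=\frac12\|\cdot\|^2+f_S$, we have $\mathcal J\ge1+F_S$, with equality on the unit ball.

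The oracle answers a query $w$ by a \emph{scan}. It orders $[k]$ by decreasing $v_i(w)$, with ties broken by index, and inspects indices until it meets one outside $S$. We also scan the output $\hat w$.

Suppose that $N+1\le k/20$. Then at most $N+1+r\le k/10$ distinct indices are inspected. Given the past, each new one lies in $S$ with probability at most $r/(0.9k)$. So the expected number of members of $S$ found is at most $r/9$, and with probability at least $7/9$ at most $q$ are found. In that event, the set $P$ of the first $q$ indices in the last ordering satisfies
\begin{equation}\label{eq:scan}
\max_{i\notin S}v_i(\hat w)\ge\frac1{k'}\sum_{i\notin P}v_i(\hat w).
\end{equation}
In both constructions below, for at least nine tenths of the sets $S$, inequality (\ref{eq:scan}) implies $F_S(\hat w)>F_S(u)+1/\kappa$ for an $s$-sparse $u$ in the unit ball. The success probability would then be at most $2/9+1/10<1/2$. Consequently $N\ge\lfloor k/20\rfloor\ge k/40$.

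\subsection*{Step 2: at most $B$ features}
Set
\begin{gather*}
t=\min\{s,B\},\qquad\vartheta=\min\{1,144\gamma\},\qquad\nu'=\kappa/\vartheta,\\
r=\min\{t,\lfloor\nu'/10^4\rfloor\},\qquad k=\lfloor\sqrt{r\nu'}/5\rfloor,\qquad b=\lfloor t/r\rfloor .
\end{gather*}
Then $\nu/144\le\nu'\le\nu$. For $\kappa\ge10^4$ we have $r\ge1$, $k\ge20r$, $k'\ge\sqrt{r\nu'}/6$ and $rb\ge t/2$.

Use $k$ blocks of $b$ coordinates and $t-rb$ extra coordinates, $m_0$ in all. If $r=t$, then $m_0=k\le N_*$. Otherwise $k\le29r$ and $m_0\le30t$. In both cases $m_0\le m$. Let $v_i(w)$ be $b^{-1/2}$ times the sum of $w$ over block $i$, and put
\[
\rho=\frac1{\vartheta k'\sqrt b},\qquad f_S(w)=\frac12\Big[\max_{i\notin S}v_i(w)-\rho\sum_{j\le m_0}w_j\Big].
\]

The slopes have dual norm at most $1$ provided that $\rho\sqrt{\min\{B,m_0\}}\le1$. If $\vartheta=1$, then $\rho\sqrt{m_0}\le\sqrt{k+r}/k'\le1$. If $\vartheta<1$, then $B\le2t\le4rb$, and so $\rho\sqrt B\le12/\sqrt{\vartheta\kappa}\le1$.

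Let $u$ equal $\rho/2$ on the blocks in $S$ and on the extra coordinates, and $0$ elsewhere. It has $t$ nonzero entries, $\|u\|\le1/2$ and $F_S(u)=-t\rho^2/8$.

Under (\ref{eq:scan}), $f_S(\hat w)\ge-\frac12\ip a{\hat w}$. Here $a$ equals $(1-\vartheta)\rho$ on the blocks outside $P$, and $\rho$ on the other $t-t'$ coordinates in use, where $t'=(r-q)b\ge t/4$. We have $(1-\vartheta)(B-t+t')\le t'$. This is trivial for $\vartheta=1$, and otherwise it follows from $\vartheta(B-t+t')\ge\vartheta B/4\ge\gamma B\ge B-t$. Hence
\[
\|a\|_*^2\le\rho^2\big[t-t'+(B-t+t')(1-\vartheta)^2\big]\le\rho^2(t-\vartheta t').
\]
Since $F_S(\hat w)\ge-\|a\|_*^2/8$, we obtain
\[
F_S(\hat w)-F_S(u)\ge\frac{\vartheta t'\rho^2}8\ge\frac r{16\vartheta k^2}\ge\frac{25}{16\kappa}.
\]
Thus $N=\Omega(\sqrt{\nu\min\{s,B,\nu\}})$ for all $s$. This proves the theorem for $s\le B$.

\subsection*{Step 3: more than $B$ features}
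Now $s>B$ and $\nu=\kappa^2$. Set
\[
\lambda=10\ln\kappa,\qquad r=\Big\lfloor\min\Big\{\frac s3,\frac{\kappa^2}{1300^2\lambda}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\frac{\kappa\sqrt{r/\lambda}}{65}\Big\rfloor .
\]
If $2r<B$, then $B\ge r+1$, and Step~2 already gives $N=\Omega(N_*/\sqrt\lambda)$. So assume that $2r\ge B$. Then $r\ge1$, $k\ge20r$, $k=\Omega(N_*/\lambda)$ and $k+2r\le N_*\le m$.

For large $\kappa$ there are $Z_1,\dots,Z_k\in\{-1,1\}^r$ such that $|\ip{Z_i}{Z_j}|\le\sqrt{\lambda r}$ for $i\ne j$, and such that nine tenths of the sets $S$ are \emph{balanced}, meaning $\|\sum_{j\in S}Z_j\|_\infty\le\sqrt{\lambda r}$. To see this, choose the vectors at random. By Hoeffding's inequality, a sum of $r$ independent signs exceeds $\sqrt{\lambda r}$ in magnitude with probability at most $2\kappa^{-5}$. As $k,r\le\kappa^2$, the first property fails with probability at most $1/\kappa$. By Markov's inequality, the second fails with probability at most $20/\kappa^3$.

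Write the first $k+2r$ coordinates of $w$ as $(z,c^+,c^-)\in\R^k\times\R^r\times\R^r$, and let $\sigma(w)$ be their sum. With $h=1/(2\sqrt{\lambda r})$, define
\begin{align*}
v_i(w)&=\ip{Z_i}{c^+-c^-}-2h\sum_{j\ne i}\ip{Z_i}{Z_j}z_j,\\
f_S(w)&=\frac1{4\sqrt B}\Big[\max_{i\notin S}v_i(w)-\frac1{k'}\sum_{i=1}^k\min\{v_i(w),h\sigma(w)\}-\sigma(w)\Big].
\end{align*}
All coefficients of $v_i$ lie in $[-1,1]$. So $f_S$ is a maximum of linear forms with coefficients at most $1/\sqrt B$ in magnitude, and their dual norms are at most $1$.

For balanced $S$, let $w_S$ have $z=\mathbf 1_S$ and $c^\pm=\frac12\mathbf 1\pm h\sum_{j\in S}Z_j$, with all other coordinates zero. Its entries lie in $[0,1]$, at most $3r\le s$ of them are nonzero, and $\sigma(w_S)=2r$. Taking $d=Bw_S/(2r)$ in (\ref{eq:var}) shows that $\|w_S\|=\sigma(w_S)/\sqrt B$. The cross terms in $v_i$ cancel, so $v_i(w_S)=h\sigma(w_S)$ for $i\in S$, and $v_i(w_S)=0$ otherwise. Hence the positive multiple $u$ of $w_S$ with norm $(1+hr/k')/4\le1$ satisfies
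\[
F_S(u)=-(1+hr/k')^2/32 .
\]

At the output, bound the minimum by $h\sigma(\hat w)$ for $i\in P$ and by $v_i(\hat w)$ for $i\notin P$. With (\ref{eq:scan}) and $\sigma(\hat w)\le\sqrt B\|\hat w\|$, this gives $f_S(\hat w)\ge-\frac14(1+hq/k')\|\hat w\|$. So $F_S(\hat w)\ge-(1+hq/k')^2/32$, and
\[
F_S(\hat w)-F_S(u)\ge\frac{h(r-q)}{16k'}\ge\frac{\sqrt{r/\lambda}}{64k}>\frac1\kappa .
\]
Step~1 now yields $N=\Omega(N_*/\ln\kappa)$. \qed

\end{document}
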